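# Semiparametric quantile regression as Gaussian mean regression: asymptotic equivalence and isometric embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semiparametric quantile regression the response follows a parametric law whose location, scale and possibly asymmetry are unknown functions $\theta(x)$ of $d$ covariates. With one parameter and one covariate, a variance-stabilizing transformation makes such a model asymptotically equivalent to Gaussian regression, in the sense of Le Cam. With several parameters such a transformation generally does not exist. It is shown that isometric embeddings of the Fisher metric take its place.

The family has a compact convex parameter set, a root density of class $C^{1,\rho}$ in $L^2$ with $\rho\le1$, nonsingular information, and scores with all moments. It is identifiable, the design density is bounded away from zero and infinity, and $\theta(\cdot)$ has Hölder smoothness $s>d/(2\rho)$. For a fixed map $\Psi$, regression with mean $\Psi(\theta(x))$ and standard normal errors is then equivalent to the model if $\Psi$ is an isometric embedding of class $C^{1,\eta}$ for some $\eta>d/(2s)$, and only if it is one for every $\eta<d/(2s)$.

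For quantile-based asymmetric densities with a normal, logistic or Student-$t_\nu$ ($\nu\ge1$) reference density, a known index parameter and $s>d/2$, the Gaussian response needs exactly three coordinates. When the index is an unknown function, the number depends on the smoothness: it is four if $s>13d/2$, and at least five if $d/2<s<3d/4$. The values three and four also hold for the Laplace reference density, the first under $s>d$.

*Keywords:* Asymptotic equivalence, Fisher information, Isometric embedding, Local likelihood, Variance stabilization

## 1. Introduction

A common way to model all conditional quantiles of a response at once is to choose a parametric family $\{P_\theta\}$ and let its $r$ parameters be smooth functions of the covariates. Multiparameter local likelihood [1] and the models for location, scale and shape of [2] are of this type. Gijbels, Karim and Verhasselt [3] use the quantile-based asymmetric (QBA) densities of [4], which give non-crossing quantile curves. They derive the pointwise limit law of a local likelihood estimator when the index parameter $\alpha$ is known, and leave the theory for an unknown index open.

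This paper studies the statistical experiment itself, which governs estimation, testing and confidence bands together. The question is whether the experiment is asymptotically a homoscedastic Gaussian regression, and if so, which one.

For one parameter the answer is known. Following [5] and [6], Grama and Nussbaum [7, 8] showed that for $r=d=1$ a regular model is asymptotically equivalent to Gaussian regression with mean $\Psi(\theta(x))$, where $\Psi$ stabilizes the variance. For Gaussian errors, [9] treats multivariate and random designs, [10] unknown variances, and [11] additive models. For $r\ge2$, however, a transformation of $\mathbb R^r$ that stabilizes the covariance rarely exists [12]. The QBA family has none, because its information matrix is the metric of a hyperbolic plane.

Under the assumptions of Section 4.1, we obtain the following.

- For any numbers of parameters and covariates, two families give asymptotically equivalent regression experiments if and only if they have the same Fisher information (Theorem 4.1).
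- The maps $\Psi$ that give an equivalent Gaussian regression are the isometric embeddings of the Fisher metric whose derivative has Hölder exponent $d/(2s)$, apart from the endpoint itself (Theorem 4.2).
- The QBA model with known $\alpha$ is a Gaussian mean regression in three dimensions, and not in two (Theorem 5.1).
- With an unknown function $\alpha(x)$ and a normal, logistic or Student reference density, four dimensions suffice for $s>13d/2$ but not for $d/2<s<3d/4$. A four-dimensional representation is never twice continuously differentiable on any open set (Theorem 5.2).

It is a familiar observation in information geometry that Nash's theorem [13] realizes a smooth Fisher metric by a curved normal family. What is new here, to our knowledge, is the equivalence theorem for general $r$ and $d$, the converse with its exact exponent, and the dependence of the dimension on $s$.

Section 2 recalls Le Cam's distance, and Section 3 introduces the models. Section 4 contains the general results, which Section 5 applies to the QBA family. Section 6 discusses their limits. All proofs are in the Supplementary Material.

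## 2. Asymptotic equivalence and variance stabilization

For experiments $\mathcal E=(\mathbb P_\theta)$ and $\mathcal F=(\mathbb Q_\theta)$ with a common parameter set, Le Cam's distance is
$$
\Delta(\mathcal E,\mathcal F)=\max\Big\{\inf_K\sup_\theta\|K\mathbb P_\theta-\mathbb Q_\theta\|_{TV},\ \inf_K\sup_\theta\|K\mathbb Q_\theta-\mathbb P_\theta\|_{TV}\Big\},
$$
where $K$ ranges over Markov kernels [14]. Two sequences are *asymptotically equivalent* if $\Delta\to0$. For losses with values in $[0,1]$, every procedure in one experiment then has a counterpart in the other with the same risk up to $o(1)$, uniformly in the parameter.

With one parameter, variance stabilization means solving $\Psi'(\theta)^2=\mathcal I(\theta)$, where $\mathcal I$ is the Fisher information. For a parameter set $T\subset\mathbb R^r$ and a map $\Psi:T\to\mathbb R^m$, the analogous equation is
$$
D\Psi(\theta)^TD\Psi(\theta)=\mathcal I(\theta),\qquad\theta\in T. \tag{1}
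$$
An injective $C^1$ solution of (1) is an *isometric embedding*. It is of class $C^{1,\eta}$, $0<\eta\le1$, if $D\Psi$ is Hölder continuous with exponent $\eta$.

## 3. The semiparametric regression model

### 3.1. Quantile-based asymmetric densities

Given a symmetric unimodal reference density $f$, the QBA density of [4] is
$$
f_\alpha(y;\mu,\phi)=\frac{2\alpha(1-\alpha)}{\phi}\begin{cases}f\big((1-\alpha)(\mu-y)/\phi\big),&y\le\mu,\\ f\big(\alpha(y-\mu)/\phi\big),&y>\mu.\end{cases} \tag{2}
$$
Its $\beta$th quantile is $\mu+\phi\,C_\alpha(\beta)$, for a known increasing function $C_\alpha$ with $C_\alpha(\alpha)=0$. Put
$$
\gamma_\ell=\int_0^\infty z^{\ell-1}\frac{f'(z)^2}{f(z)}\,dz\quad(\ell=1,2,3),\qquad\kappa=2\gamma_3-1.
$$
For known $\alpha$ and $(\theta_1,\theta_2)=(\mu,\ln\phi)$, the information, written as a quadratic form, is
$$
2\alpha(1-\alpha)\gamma_1e^{-2\theta_2}\,d\theta_1^2+\kappa\,d\theta_2^2. \tag{3}
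$$
This metric has constant curvature $-1/\kappa$. When $\alpha$ is a third parameter and $t=\ln[\phi/\{\alpha(1-\alpha)\}]$, the information is
$$
\kappa\,dt^2+\frac{2}{\alpha(1-\alpha)}\big\{\gamma_1e^{-2t}d\mu^2-2\gamma_2e^{-t}d\mu\,d\alpha+\gamma_3\,d\alpha^2\big\}. \tag{4}
$$

### 3.2. Regression experiments

Let $T\subset\mathbb R^r$ be compact and convex with nonempty interior, and let $\mathcal P=\{P_\theta:\theta\in T\}$ be a family on a Polish space. Fix $s,L>0$. Let $\Sigma$ be the set of functions $\theta:[0,1]^d\to T$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

The experiment $\mathcal E_n(\mathcal P)$ consists of $n$ i.i.d. pairs with
$$
Y_i\mid X_i\sim P_{\theta(X_i)},\qquad\theta\in\Sigma.
$$
For a measurable $\Psi:T\to\mathbb R^m$, not depending on $n$, the experiment $\mathcal G_n(\Psi)$ has the same design and responses
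$$
Z_i=\Psi(\theta(X_i))+\xi_i,\qquad\theta\in\Sigma, \tag{5}
$$
where the $\xi_i$ are i.i.d. $\mathcal N_m(0,\mathbf I_m)$ and independent of the design.

## 4. Asymptotic results

### 4.1. Notations and assumptions

Let $p_\theta$ be the density of $P_\theta$ with respect to a fixed $\sigma$-finite measure, and let $0<\rho\le1$. We call $\mathcal P$ *$\rho$-regular* if it satisfies (A1)–(A3).

**(A1)** The map $\theta\mapsto\sqrt{p_\theta}\in L^2$ is injective and differentiable on $T$. Its derivative has the form $\frac12\dot\ell_\theta\sqrt{p_\theta}$, with a jointly measurable score $\dot\ell_\theta(y)$, and is Hölder continuous with exponent $\rho$.

**(A2)** The matrix $\mathcal I(\theta)=\mathbb E_\theta\dot\ell_\theta\dot\ell_\theta^T$ is positive definite on $T$.

**(A3)** $\sup_{\theta\in T}\mathbb E_\theta|\dot\ell_\theta|^p<\infty$ for every $p$.

The following assumption is in force throughout.

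**(A4)** The design density on $[0,1]^d$ is bounded away from zero and infinity.

Pointwise differentiability of the log-likelihood is not required, which matters for the QBA family.

### 4.2. Equivalence with Gaussian regression

**Theorem 4.1.** *Let $\mathcal P$ and $\mathcal P'$ be $\rho$-regular families indexed by $T$, and let $s>d/(2\rho)$. Then $\Delta(\mathcal E_n(\mathcal P),\mathcal E_n(\mathcal P'))\to0$ if and only if the two Fisher information matrices agree on $T$.*

The next theorem describes the Gaussian representations (5). Part (ii) assumes nothing about $\Psi$ beyond measurability.

**Theorem 4.2.** *Let $\mathcal P$ be $\rho$-regular and let $s>d/(2\rho)$.*

*(i) If $\Psi$ is an isometric embedding of class $C^{1,\eta}$ for some $\eta>d/(2s)$, then $\Delta(\mathcal E_n(\mathcal P),\mathcal G_n(\Psi))\to0$.*

*(ii) If $\Delta(\mathcal E_n(\mathcal P),\mathcal G_n(\Psi))\to0$, then $\Psi$ is an isometric embedding of class $C^{1,\eta}$ for every $\eta<d/(2s)$.*

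**Remark 4.1.** For $\rho<1$ the threshold in Theorem 4.1 cannot be lowered. Let $\Psi$ be an injective unit-speed plane curve whose derivative has Hölder exponent $\rho$ and no larger one. The families $\mathcal N(\theta,1)$ and $\mathcal N_2(\Psi(\theta),\mathbf I_2)$ are $\rho$-regular and have equal information. By Theorem 4.2(ii), their experiments are not equivalent when $d/2<s<d/(2\rho)$.

### 4.3. The dimension of the Gaussian response

Let $m^*(s)$ be the smallest $m$ for which some $\Psi:T\to\mathbb R^m$ makes $\mathcal G_n(\Psi)$ asymptotically equivalent to $\mathcal E_n(\mathcal P)$.

**Corollary 4.1.** *Let $\mathcal P$ be $\rho$-regular, $r\ge2$ and $s>d/(2\rho)$. Suppose that $\mathcal I$ extends to a $C^\infty$ function near $T$ and that its curvature does not vanish identically on $T$. Then $r+1\le m^*(s)<\infty$. If moreover $s>d(r^2+r+1)/2$, then $m^*(s)=r+1$.*

So for sufficiently smooth parameter functions, one extra coordinate removes the obstruction to variance stabilization. This uses the Hölder version of the Nash–Kuiper theorem due to Cao and Székelyhidi [15].

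## 5. Results for the quantile-based family

In this section $f$ and $s$ satisfy the following condition.

**(Q)** Either $f$ is normal, logistic or Student-$t_\nu$ with $\nu\ge1$, and $s>d/2$; or $f$ is Laplace and $s>d$.

### 5.1. Known index parameter

Let $T\subset\mathbb R^2$ be the range of $(\mu,\ln\phi)$. Define
$$
R(\theta_2)=\omega^{-1}\{2\alpha(1-\alpha)\gamma_1/\kappa\}^{1/2}e^{-\theta_2},
$$
with $\omega$ so large that $R\le1/2$ on $T$. Choose $0<b_0\le\min_TR/2$ and put $\varrho=(R^2-b_0^2)^{1/2}$. Let $G$ and $H$ be functions of $\theta_2$ with $G'=(R/\varrho)(1-\varrho'^2)^{1/2}$ and $H'=-b_0G'/R^2$. The map
$$
\Psi(\theta)=\sqrt\kappa\,\big(\varrho\cos\vartheta,\ \varrho\sin\vartheta,\ b_0\vartheta+G\big),\qquad\vartheta=\omega\theta_1+H(\theta_2), \tag{6}
$$
is an instance of Bour's classical construction of helicoidal surfaces.

**Theorem 5.1.** *Assume (Q) and let $\alpha$ be known.*

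*(i) The QBA regression experiment is asymptotically equivalent to $\mathcal G_n(\Psi)$ with $\Psi$ as in (6), and $m^*(s)=3$.*

*(ii) Consider a second QBA model with reference density $\tilde f$ satisfying (Q), known index $\tilde\alpha$, location $\lambda\mu(x)$ and scale $\phi(x)$, where $\lambda>0$. It is asymptotically equivalent to the first if and only if $\tilde\gamma_3=\gamma_3$ and $\lambda^2\tilde\alpha(1-\tilde\alpha)\tilde\gamma_1=\alpha(1-\alpha)\gamma_1$.*

Thus, once the location is rescaled, the pair $(f,\alpha)$ enters the experiment through the single number $\gamma_3$. For example, both data analyses in [3] select the asymmetric Laplace density, for which $\gamma_3=1$. For known $\alpha$ and $s>d$, that model is equivalent to location–scale regression with symmetric Student-$t_3$ errors.

### 5.2. Unknown index function

Now let $T\subset\mathbb R^2\times(0,1)$ be the range of $(\mu,\ln\phi,\alpha)$, and let all three components be unknown functions.

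**Theorem 5.2.** *Assume (Q). Then $4\le m^*(s)<\infty$, and the following hold.*

*(i) If $s>13d/2$, then $m^*(s)=4$.*

*(ii) If $d/2<s<3d/4$ (so that $f$ is not Laplace), then $m^*(s)\ge5$.*

*(iii) A map $\Psi:T\to\mathbb R^4$ that gives an equivalent experiment is not of class $C^{1,\eta}$ on any nonempty open subset of $T$, for any $\eta>2/3$.*

Equivalence passes to submodels. Each of these representations therefore also covers an unknown constant $\alpha$, and the problem of testing whether $\alpha(x)$ is constant.

## 6. Further discussion

Theorem 4.2 turns the search for Gaussian representations into the Hölder isometric embedding problem of differential geometry, with exponent $d/(2s)$. We do not determine $m^*(s)$ for the three-parameter family when $3d/4\le s\le13d/2$, nor its exact value below $3d/4$. The endpoint $\eta=d/(2s)$ is also left open.

The dimension bounds concern maps $\Psi$ that depend on neither $n$ nor $x$, and the reference density is taken as known. The Markov kernels involve optimal couplings. They transfer risks and lower bounds, but they are not meant as algorithms, and they do not give the limit law of the particular estimator of [3].

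---

# SUPPLEMENTARY MATERIAL

## S1. Necessary lemmas

Throughout, $s>d/(2\rho)\ge d/2$, and $c,C$ are positive constants not depending on $n$. We put $M=n^\varepsilon$, with $0<\varepsilon<1/20$ chosen later. A probability is *negligible* if it is $O(n^{-A})$ for every $A$. We write $d_H$ for the $L^2$ distance between root densities.

A *polynomial* is $\mathbb R^r$-valued and of degree less than $s$. By Taylor's theorem, on a cube of side $t$ every $\theta\in\Sigma$ is within $Ct^s$ of a polynomial.

We use two known inequalities. First, suppose that two experiments have likelihood ratios $L_u$ and $L'_u$ with respect to two reference laws, and that these laws are coupled in a way not depending on $u$. Using the two conditional distributions as kernels gives Le Cam's bound
$$
\Delta\le\sup_u\mathbb E|L_u-L'_u|\le2\sup_u\big\{\mathbb E(\sqrt{L_u}-\sqrt{L'_u})^2\big\}^{1/2}. \tag{S.1}
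$$
The last expectation is subadditive over independent pairs of factors. Second, Talagrand's inequality [16] states that any law $Q$ on $\mathbb R^D$ can be coupled with $\mathcal N_D(0,\mathbf I)$ at mean squared distance at most $2\,\mathrm{KL}(Q\,\|\,\mathcal N_D(0,\mathbf I))$.

**Lemma S1.1.** *Consider $l\le n$ design points. Outside an event of negligible probability, every dyadic cube $Q$ with $l|Q|\ge M$ contains between $cl|Q|$ and $Cl|Q|$ of them, and*
$$
\sum_{X_i\in Q}|\pi(X_i)|^2\ge c\,l|Q|\sup_Q|\pi|^2\quad\text{for all polynomials }\pi.
$$

*Proof.* Rescale $Q$ to the unit cube. By (A4) and equivalence of norms on polynomials, the statements hold in expectation. Apply Bernstein's inequality to the entries of the Gram matrix of the monomials, and take a union bound over the $O(n)$ cubes. ∎

Let $h$ be a dyadic side length with $h^{2s+d}\asymp(\log n)/n$. Put $\delta=C_0h^s$, with $C_0$ large. Then $M^2\delta\to0$ and $n\delta^{2+2\rho}\to0$.

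**Lemma S1.2.** *From between $n/3$ and $n$ observations of a $\rho$-regular family one can construct an estimator $\bar\theta$ with $\inf_{\theta\in\Sigma}\mathbb P_\theta(\|\bar\theta-\theta\|_\infty\le\delta)\to1$. It takes finitely many values, and on each dyadic cube of side $h$ it agrees with a member of $\Sigma$.*

*Proof.* There is a bounded vector statistic $S$ for which $\tau(\theta)=\mathbb E_\theta S$ is bi-Lipschitz on $T$. Indeed, for bounded $S$ the map $\tau$ is $C^1$, with derivative $\mathbb E_\theta S\dot\ell_\theta^T$. A truncated score at $\theta_0$ makes this derivative invertible at $\theta_0$, which gives the lower Lipschitz bound near $(\theta_0,\theta_0)$. Near a pair $\theta_0\ne\theta_1$, an indicator function separates the two laws. Cover $T\times T$ by finitely many such neighbourhoods and stack the statistics.

On each cube $Q$ of side $h$, the class $\Sigma$ has a uniform $h^s$-net with at most $n^C$ elements. Let $\bar\theta$ minimize $\sum_{X_i\in Q}|S(Y_i)-\tau(\theta'(X_i))|^2$ over the elements $\theta'$ of the net.

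Put $a_i(\theta')=\tau(\theta'(X_i))-\tau(\theta(X_i))$ and $e_i=S(Y_i)-\tau(\theta(X_i))$. By Hoeffding's inequality, with probability at least $1-1/n$,
$$
\Big|\sum_{X_i\in Q}e_i^Ta_i(\theta')\Big|\le C\Big\{\log n\sum_{X_i\in Q}|a_i(\theta')|^2\Big\}^{1/2}
$$
for all cubes and all net elements. Comparing $\bar\theta$ with the net element closest to $\theta$ gives, on the event of Lemma S1.1,
$$
\sum_{X_i\in Q}|\bar\theta(X_i)-\theta(X_i)|^2\le C(nh^{d+2s}+\log n)\le Cnh^dh^{2s}.
$$
On $Q$, the function $\bar\theta-\theta$ is within $Ch^s$ of a polynomial. Lemma S1.1 now gives the uniform bound. ∎

Truncate $\mathcal I(\theta)^{-1/2}\dot\ell_\theta$ at norm $M/4$, then centre and standardize it under $P_\theta$. Call the result $\zeta_\theta$. By (A3), for large $n$ and uniformly in $\theta$, it satisfies $|\zeta_\theta|\le M$, has bounded moments of every order, and is within $1/n$ of $\mathcal I(\theta)^{-1/2}\dot\ell_\theta$ in $L^2(P_\theta)$. Define
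$$
\Lambda_\theta(w)=\log\mathbb E_\theta e^{w^T\zeta_\theta},\qquad d\tilde P_{\theta,w}=\exp\{w^T\zeta_\theta-\Lambda_\theta(w)\}\,dP_\theta.
$$

**Lemma S1.3.** *For complex $w$ with $|w|\le1/M$, we have $\Lambda_\theta(w)=w^Tw/2+O(|w|^3)$. If $\theta,\theta+u\in T$ and $w=\mathcal I(\theta)^{1/2}u$ satisfies $|w|\le1/M$, then*
$$
d_H(P_{\theta+u},\tilde P_{\theta,w})\le C(|u|^{1+\rho}+|u|/n).
$$

*Proof.* Since $|w^T\zeta_\theta|\le1$, expanding the exponential gives the first statement. It also shows that the root density of $\tilde P_{\theta,w}$ equals $(1+w^T\zeta_\theta/2)\sqrt{p_\theta}$ up to $O(|w|^2)$ in $L^2$. By (A1), $\sqrt{p_{\theta+u}}$ equals $(1+u^T\dot\ell_\theta/2)\sqrt{p_\theta}$ up to $O(|u|^{1+\rho})$. ∎

**Lemma S1.4.** *Let $\zeta_i\in\mathbb R^r$ be finitely many independent centred vectors with identity covariance. Suppose that $|\zeta_i|\le M$ for $i\in\mathcal A$ and that the others are standard normal. Let $B_i$ be $D\times r$ matrices with $\sum_iB_iB_i^T=\mathbf I_D$, and put $a_i=M\|B_i\|$. There is an absolute constant $c_0>0$ such that $\sum_{i\in\mathcal A}a_i^2\le c_0$ implies*
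$$
\mathrm{KL}\Big(\mathrm{Law}\big(\textstyle\sum_iB_i\zeta_i\big)\,\Big\|\,\mathcal N_D(0,\mathbf I)\Big)\le C_D\max_{i\in\mathcal A}a_i^2.
$$

*Proof.* The sum $V=\sum_iB_i\zeta_i$ is a bounded vector plus an independent normal vector with covariance between $\mathbf I/2$ and $\mathbf I$. Its density relative to $\mathcal N_D(0,\mathbf I)$ is therefore square integrable. Let $F(z)=\mathbb E\exp(z^TV-z^Tz/2)$ for $z\in\mathbb C^D$. This is the generating function of the Hermite moments of $V$, so Parseval's identity gives
$$
\mathrm{KL}\le\chi^2=\pi^{-D}\int_{\mathbb C^D}|F(z)-1|^2e^{-|z|^2}dz.
$$

We have $F=\prod_{i\in\mathcal A}F_i$, where $F_i(z)=\mathbb E\exp(z^TB_i\zeta_i-z^TB_iB_i^Tz/2)$. Put $x=a_i|z|$. Then $|F_i|\le e^{x+x^2/2}$. For $x\le1$ also $|F_i-1|\le Cx^3$, because the first two moments are those of a normal vector. Hence $|F_i|\le e^{Cx^2}$ and $|F_i-1|\le Cx^3e^{Cx^2}$ for all $x$. Telescoping the product gives, for small $c_0$,
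$$
|F(z)-1|\le C\max_{i\in\mathcal A}a_i\,|z|^3e^{|z|^2/4}.
$$
Integration completes the proof. ∎

**Lemma S1.5.** *Let $\mathcal P$ be $\rho$-regular, and let $\mathcal P'$ be any family with $\Delta(\mathcal E_n(\mathcal P),\mathcal E_n(\mathcal P'))\to0$. Then $\theta\mapsto P'_\theta$ is injective, and $d_H(P'_\theta,P'_{\theta'})/d_H(P_\theta,P_{\theta'})\to1$ uniformly as $0<|\theta-\theta'|\to0$.*

*Proof.* The Hellinger affinity cannot decrease under a Markov kernel, and it is uniformly continuous in total variation. Applying this to constant parameter functions gives
$$
\sup_{\theta,\theta'}\big|\{1-d_H^2(P_\theta,P_{\theta'})/2\}^n-\{1-d_H^2(P'_\theta,P'_{\theta'})/2\}^n\big|\to0.
$$
Fixed $\theta\ne\theta'$ give injectivity. For the ratio, take $n=\lfloor d_H^{-2}(P_\theta,P_{\theta'})\rfloor$. ∎

## S2. Proof of Theorem 4.1

Localization and blockwise coupling of likelihood ratios follow [6, 8]. The coupling below is dyadic, as in [17], and uses a Gaussian part of the sample for smoothing, an idea found in [18]. In place of quantile couplings it uses Talagrand's inequality conditionally, which is what allows general $r$ and $d$.

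### S2.1. The local experiments

Fix a possible value of $\bar\theta$. Restrict the parameter to those $\theta\in\Sigma$ for which $u=\theta-\bar\theta$ satisfies $\|u\|_\infty\le\delta$, and put $w(x)=\mathcal I(\bar\theta(x))^{1/2}u(x)$. Define two experiments with one observation each:

- in $\mathsf A$, the response given $X$ has law $\tilde P_{\bar\theta(X),w(X)}$;
- in $\mathsf G$, it has law $\mathcal N_r(w(X),\mathbf I_r)$.

**Proposition S2.1.** *For small $\varepsilon$, $\Delta(\mathsf A^{n'},\mathsf G^{n'})\to0$, uniformly in $\bar\theta$ and $n/3\le n'\le n$.*

*Proof.* Let $l_0=\lfloor(M\delta)^{-2}\rfloor$, so that $M^5\le l_0\le n/3$ for large $n$. We show that
$$
\Delta(\mathsf A^k\otimes\mathsf G^l,\ \mathsf G^{k+l})\le CM^{C_1}n^{-c_1}\qquad(l\ge l_0,\ k\le l/M^3,\ k+l\le n), \tag{S.2}
$$
where $c_1,C_1>0$ depend only on $d$ and $s$.

This suffices. Both $\mathsf A^{l_0}$ and $\mathsf G^{l_0}$ are within $C\sqrt{l_0}\,\delta\le C/M$ of an experiment not depending on $u$, so the first $l_0$ observations can be made Gaussian. The rest are converted by $O(M^3\log n)$ applications of (S.2). The total error tends to zero for small $\varepsilon$.

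*Step 1: subspaces.* Choose dyadic side lengths $t_1<t_0\le1$ with $lt_0^d\asymp l_0$ and $lt_1^d\asymp M^4$. Cubes of side $t_0$ are called *top* cubes, and cubes of side $t_1$ *bottom* cubes. Only dyadic cubes with sides between these two are used.

Outside a negligible event, Lemma S1.1 holds for the $k+l$ points, and every cube $Q$ contains at most $Cl|Q|/M^3$ of the $k$ points from $\mathsf A$. Condition on such a design. On the exceptional event, couple the responses independently.

Under the reference law $w=0$, let $\zeta_i=\zeta_{\bar\theta(X_i)}(Y_i)$ for an observation from $\mathsf A$, and let $\zeta_i$ be the response itself for one from $\mathsf G$. Stack these into $\boldsymbol\zeta$, and stack the $w(X_i)$ into $\mathbf w$.

Let $V_Q$ be the space of vectors $(\mathcal I(\bar\theta(X_i))^{1/2}\pi(X_i))_{X_i\in Q}$, with $\pi$ a polynomial. If $Q$ is not a bottom cube, let $V_Q^+$ be the direct sum of the spaces of its $2^d$ children, and let $W_Q$ be the orthogonal complement of $V_Q$ in $V_Q^+$. Write $S_Q$ and $D_Q$ for the projections of $\boldsymbol\zeta$ on $V_Q$ and $W_Q$.

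By Lemma S1.1, every component of a unit vector in $V_Q^+$ has squared norm at most $C/(l|Q|)$. In an orthonormal basis, $(S_Q,D_Q)$ thus has the form considered in Lemma S1.4, with bounded dimension and $\sum_{i\in\mathcal A}a_i^2\le C/M$. Therefore
$$
\mathrm{KL}\big(\mathrm{Law}(S_Q,D_Q)\,\|\,\mathcal N(0,\mathbf I)\big)\le CM^2/(l|Q|). \tag{S.3}
$$

*Step 2: the coupling.* Make the following choices, each with its own independent randomization.

- For each cube $Q$ that is not a bottom cube, couple $D_Q$ optimally, conditionally on $S_Q$, with a standard normal vector $g_Q$ in $W_Q$. Then $g_Q$ is independent of $S_Q$.
- For each top cube, couple $S_Q$ optimally with a standard normal vector $g_Q^0$ in $V_Q$.
- For each bottom cube, draw an independent standard normal vector in the orthogonal complement of $V_Q$ among the coordinates of $Q$.

The couplings can be chosen measurably in $S_Q$ and in the design [19, Corollary 5.22]. Talagrand's inequality, the chain rule for relative entropy and (S.3) give
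$$
\mathbb E|D_Q-g_Q|^2\le\frac{CM^2}{l|Q|},\qquad\mathbb E|S_Q-g_Q^0|^2\le\frac{CM^2}{l|Q|}. \tag{S.4}
$$

We claim that the vectors $g_{Q'}$ with $Q'\subseteq Q$ are mutually independent and jointly independent of $S_Q$. This is vacuous for a bottom cube. Suppose that it holds for the children of $Q$. Different children use independent data and randomizations. Hence the vectors $g_{Q'}$ with $Q'\subsetneq Q$ are mutually independent and jointly independent of the children's statistics $S$, that is, of $(S_Q,D_Q)$. They are then independent of $(S_Q,g_Q)$. Since $g_Q$ is independent of $S_Q$, the claim holds for $Q$.

So all the normal vectors constructed above are independent. They lie in orthogonal subspaces that span $\mathbb R^{r(k+l)}$, and their sum $\mathbf g$ is standard normal. We take $\mathbf g$ as the responses of $\mathsf G^{k+l}$ under its reference law.

*Step 3: the linear term.* Let $\mathbf w_Q$ be the restriction of $\mathbf w$ to a cube $Q$ of side $t$. Taylor's theorem for $t\le h$, and the bound $|u|\le\delta$ for all $t$, give
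$$
\mathrm{dist}^2(\mathbf w_Q,V_Q)\le Cl|Q|\min(t^s,\delta)^2,\qquad|\mathbf w_Q|^2\le Cl|Q|\delta^2.
$$
The first bound also controls the projection of $\mathbf w$ on $W_Q$. The coupling errors are centred, and they are independent for distinct cubes of the same size. There are $O(\log n)$ sizes. Thus (S.4) yields
$$
\begin{aligned}
\sum_{Q\text{ top}}\mathbb E\langle\mathbf w_Q,\boldsymbol\zeta-\mathbf g\rangle^2
&\le C\log n\Big\{M^2t_0^{-d}\delta^2+M^2\sum_{t}t^{-d}\min(t^s,\delta)^2+lt_1^{2s}\Big\}\\
&\le C\log n\big\{M^4n\delta^4+M^2h^{2s-d}+M^{8s/d}l_0^{1-2s/d}\big\}.
\end{aligned}\tag{S.5}
$$
Since $s>d/2$, each term is at most a fixed power of $M$ times a fixed negative power of $n$.

*Step 4: likelihood ratios.* Let $L_Q$ and $L'_Q$ be the likelihood ratios of the two experiments on a top cube. By Lemma S1.3,
$$
\log L_Q-\log L'_Q=\langle\mathbf w_Q,\boldsymbol\zeta-\mathbf g\rangle+O(l_0\delta^3).
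$$
The squared remainders sum over the top cubes to at most $Cll_0\delta^6\le Cn\delta^4$.

The same lemma gives $\mathbb EL_Q^M\le\exp(CM^2l_0\delta^2)\le C$, and likewise for $L'_Q$. Splitting according to whether $\max(L_Q,L'_Q)\le2$, we find
$$
\mathbb E\big(\sqrt{L_Q}-\sqrt{L'_Q}\big)^2\le\mathbb E(\log L_Q-\log L'_Q)^2+C2^{-M}.
$$
The top cubes are independent. Summing over them and using (S.5) and (S.1) proves (S.2). ∎

### S2.2. Globalization

Suppose that the two information matrices agree. Let $\mathcal E^{n'}$ and $\mathcal F^{n'}$ be the experiments with $n'$ observations from $\mathcal P$ and $\mathcal P'$.

On the neighbourhood of any value of $\bar\theta$, Lemma S1.3 replaces each by its tilted version at a cost $O(\sqrt n\,\delta^{1+\rho})+o(1)=o(1)$. Proposition S2.1 then replaces each by the same experiment $\mathsf G^{n'}$. So the two local experiments are asymptotically equivalent, uniformly in $\bar\theta$.

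Write $n=n_1+n_2$ with $n_1=\lfloor n/2\rfloor$. Compute $\bar\theta$ from the first $n_1$ observations, keep these, and apply the corresponding local kernel to the others. This works in both directions, so by Lemma S1.2
$$
\Delta(\mathcal E^{n_1}\otimes\mathcal E^{n_2},\ \mathcal E^{n_1}\otimes\mathcal F^{n_2})\to0
$$
over all of $\Sigma$. Next compute $\bar\theta$ from $\mathcal F^{n_2}$ and convert the first factor. This proves sufficiency.

Necessity follows from Lemma S1.5, because $4d_H^2(P_\theta,P_{\theta+u})=(1+o(1))\,u^T\mathcal I(\theta)u$, and likewise for $\mathcal P'$. ∎

## S3. Proofs of Theorem 4.2 and Corollary 4.1

### S3.1. Proof of Theorem 4.2

(i) The family $\mathcal N_m(\Psi(\theta),\mathbf I_m)$ is $\eta$-regular and has information $D\Psi^TD\Psi=\mathcal I$. Apply Theorem 4.1 with exponent $\min(\rho,\eta)$.

(ii) By Lemma S1.5, $\Psi$ is injective and, uniformly as $u\to0$,
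$$
|\Psi(\theta+u)-\Psi(\theta)|^2=(1+o(1))\,u^T\mathcal I(\theta)u. \tag{S.6}
$$
In particular $\Psi$ is Lipschitz.

Fix $0<\eta<d/(2s)$. Choose $\varepsilon$ so that $(2+d/s)/(1+2\varepsilon)>2+2\eta$, and an integer $k>1/\varepsilon$. We show that
$$
\mathbf D(\theta_0,v):=\sum_{j=0}^k(-1)^j\binom kj\Psi(\theta_0+jv)=O(|v|^{1+\eta}), \tag{S.7}
$$
uniformly over $\theta_0,\theta_0+kv\in T$. On a convex body, a continuous function satisfying (S.7) with $0<\eta<1$ is of class $C^{1,\eta}$ [22]. Then (S.6) gives (1), which completes the proof.

To prove (S.7) we use a problem of guessing many signs, as in [20]. The signs are hidden by priors with matching moments, as in [21].

Suppose that (S.7) fails. Then there is a sequence $(\theta_0,v)$ with $v\to0$ and $|\mathbf D|\ge|v|^{1+\eta}$. Along it, take $n=\lfloor|v|^{-(2+d/s)/(1+2\varepsilon)}\rfloor$. Then
$$
nM^2|v|^{2+d/s}\asymp1,\qquad M^2|v|\to0,\qquad n|v|^{2+2\rho}\to0,\qquad\frac{\sqrt n\,|\mathbf D|}{\log n}\to\infty. \tag{S.8}
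$$

*The decision problem.* Divide $[0,1]^d$ into $K=t^{-d}\le n$ dyadic cubes of side $t\asymp|v|^{1/s}$. For each cube $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $Q$, and equal to one on a dyadic subcube $Q^\circ$ of side $t/4$. Draw independent $J_Q\sim\mathrm{Binomial}(k,1/2)$ and put
$$
\theta(x)=\theta_0+v\sum_QJ_Q\chi_Q(x).
$$
If the constant in the choice of $t$ is large enough, then $\theta\in\Sigma$. The signs $\sigma_Q=(-1)^{J_Q}$ are independent and uniform. A guess $(\hat\sigma_Q)\in\{-1,1\}^K$ *succeeds* if $\sum_Q\hat\sigma_Q\sigma_Q\ge2\sqrt K$.

Since $nt^d\asymp(M|v|)^{-2}\gg M$, we may condition on a design satisfying Lemma S1.1 on all the cubes $Q$ and $Q^\circ$.

*In $\mathcal E_n(\mathcal P)$ the signs cannot be guessed.* By Lemma S1.3 and (S.8), replacing the family by its tilt at $\theta_0$ costs $o(1)$ in total variation. Put $w_i=\chi_Q(X_i)\mathcal I(\theta_0)^{1/2}v$. The likelihood ratio on $Q$ is $L_Q(J_Q)$, where
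$$
L_Q(z)=\exp\sum_{X_i\in Q}\big\{z\,w_i^T\zeta_{\theta_0}(Y_i)-\Lambda_{\theta_0}(zw_i)\big\}.
$$
This function is analytic for $|z|\le2M$, and there $\mathbb E_{\theta_0}|L_Q(z)|\le\exp(CM^2nt^d|v|^2)\le C$. Cauchy's formula gives $\mathbb E_{\theta_0}|L_Q^{(k)}(z)|\le CM^{-k}$ for $z\in[0,k]$.

The densities of the data in $Q$ given $\sigma_Q=1$ and given $\sigma_Q=-1$ differ by $2^{1-k}\sum_j(-1)^j\binom kjL_Q(j)$. This is a $k$th difference, so its $L^1$ norm is at most $CM^{-k}$. As $KM^{-k}\to0$, the signs are independent of the data up to $o(1)$ in total variation. By Chebyshev's inequality, every guess succeeds with probability at most $1/4+o(1)$.

*In $\mathcal G_n(\Psi)$ they can.* Let $n_Q\asymp n/K$ be the number of points in $Q^\circ$, and set
$$
U_Q=n_Q^{-1/2}\sum_{X_i\in Q^\circ}\frac{\mathbf D^T}{|\mathbf D|}\{Z_i-\Psi(\theta_0)\}.
$$
Given $J_Q$, this is normal with variance one and mean $O(1/M)$, because $\Psi$ is Lipschitz. Let $\hat\sigma_Q$ be a random sign whose conditional mean is $U_Q/\log n$, clipped to $[-1,1]$. Clipping changes expectations by $O(n^{-2})$, so
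$$
\mathbb E\,\hat\sigma_Q\sigma_Q=2^{-k}\sqrt{n_Q}\,|\mathbf D|/\log n+O(n^{-2}).
$$
The products are independent over cubes. Their sum has variance at most $K$ and mean at least $c\sqrt K\sqrt n\,|\mathbf D|/\log n$. By (S.8), this guess succeeds with probability tending to one.

Hence $\Delta\ge3/4-o(1)$ along the sequence. This contradiction proves (S.7). ∎

### S3.2. Proof of Corollary 4.1

By Theorem 4.2(ii), any representation satisfies (1), so $m\ge r$. If $m=r$, then on the interior of $T$ the map $\Psi$ is a local diffeomorphism that preserves lengths, and hence locally preserves distances. By the Myers–Steenrod theorem [23] it is a smooth local isometry. The metric is then flat, contrary to assumption.

For the upper bounds, place $T$ in a chart of the sphere $\mathbb S^r$ and extend $\mathcal I$ to a smooth metric on the sphere. By [13], every smooth compact Riemannian manifold has a smooth isometric embedding in some $\mathbb R^m$. Theorem 4.2(i), with $\eta=1$, gives $m^*(s)<\infty$.

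The theorem of [15] states the following. If a smooth compact $r$-dimensional Riemannian manifold has a length-decreasing embedding in $\mathbb R^{r+1}$, then it has an isometric embedding there of class $C^{1,\eta}$, for each $\eta<1/(r^2+r+1)$. A sufficiently small round sphere is a length-decreasing embedding. If $s>d(r^2+r+1)/2$, we can take $\eta>d/(2s)$ and apply Theorem 4.2(i). ∎

## S4. Proofs of Theorems 5.1 and 5.2

### S4.1. Regularity and information of the QBA family

**Lemma S4.1.** *On $T$, the QBA family is $1$-regular for the normal, logistic and Student reference densities, and $\frac12$-regular for the Laplace density. Its information is (4), or (3) when $\alpha$ is known.*

*Proof.* The mode, the mass to its left and the height at the mode identify $\mu$, $\alpha$ and $\phi$.

For $y\ne\mu$, the first and second $\theta$-derivatives of $\sqrt{p_\theta(y)}$ have a bounded square-integrable envelope. If $f'(0)=0$, the first derivatives are continuous across $y=\mu$, and are therefore Lipschitz in $\theta$ in $L^2$. For the Laplace density, the interval between $\mu$ and $\mu'$ adds $O(|\mu-\mu'|^{1/2})$ to the $L^2$ distance. This gives (A1).

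Put $\sigma=e^t$, $\sigma_-=\alpha\sigma$, $\sigma_+=(1-\alpha)\sigma$ and $\psi=-f'/f$. Then $Y=\mu\pm\sigma_\pm Z$, where the sign has probabilities $\sigma_\pm/\sigma$, and $Z$ is independent of the sign with density $2f$ on $(0,\infty)$. The differential of the log-density is
$$
\psi(Z)\,(\pm d\mu+Z\,d\sigma_\pm)/\sigma_\pm-dt.
$$
It has all moments for each of the four densities. Its mean is zero and $\mathbb EZ^{\ell-1}\psi(Z)^2=2\gamma_\ell$, so its variance is
$$
\sum_\pm\frac{2(\gamma_1d\mu^2\pm2\gamma_2\,d\mu\,d\sigma_\pm+\gamma_3\,d\sigma_\pm^2)}{\sigma\sigma_\pm}-dt^2.
$$
This is (4), and setting $d\alpha=0$ gives (3). The form is positive definite because $\kappa=\mathrm{Var}\{Z\psi(Z)\}>0$ and, by the Cauchy–Schwarz inequality, $\gamma_2^2<\gamma_1\gamma_3$. ∎

### S4.2. Proof of Theorem 5.1

We have $|\varrho'|=R^2/\varrho\le1/\sqrt3$, so (6) is well defined and smooth. Moreover,
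$$
\frac{|d\Psi|^2}{\kappa}=R^2\Big(d\vartheta+\frac{b_0G'}{R^2}d\theta_2\Big)^2+\Big(\varrho'^2+\frac{\varrho^2G'^2}{R^2}\Big)d\theta_2^2=\omega^2R^2d\theta_1^2+d\theta_2^2,
$$
so $|d\Psi|^2$ equals (3). The first two coordinates of $\Psi$ determine $\varrho$, and hence $\theta_2$. The third then determines $\theta_1$. Thus $\Psi$ is a smooth isometric embedding.

Part (i) follows from Theorem 4.2(i) and Corollary 4.1. Part (ii) follows from Theorem 4.1 and (3). ∎

### S4.3. Rigidity of the three-parameter family

For a metric in dimension three, let $\mathsf K^{ij}=\frac14\epsilon^{ikl}\epsilon^{jpq}R_{klpq}$ be the matrix of its curvature operator. Here $\epsilon$ is the permutation symbol, and repeated indices are summed.

**Lemma S4.2.** *For the metric (4), with $f$ as in (Q), $\mathsf K$ is invertible on a dense open set.*

*Proof.* Put $(a,b,c)=2(\gamma_1,\gamma_2,\gamma_3)$, $J=ac-b^2>0$ and $\tau^2=b^2/J>0$. Write (4) as $\kappa\,dt^2+g_t$. In the coordinates $(\mu,\alpha)$, let $E=\mathrm{diag}(1,0)$, and let $E^*$ be its adjoint with respect to $g_t$. Then
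$$
g_t^{-1}\partial_tg_t=-(E+E^*),\qquad\partial_tE^*=EE^*-E^*E.
$$
The level surfaces of $t$ therefore have shape operator $S=-(E+E^*)/(2\sqrt\kappa)$. In an orthonormal basis whose first vector is parallel to $\partial_\mu$, the matrix of $E$ has rows $(1,\tau)$ and $(0,0)$.

By the Riccati equation, the block of the curvature operator on planes containing $\partial_t$ is
$$
-\big(\kappa^{-1/2}\partial_tS+S^2\big)=-\frac{E+E^*-EE^*+3E^*E}{4\kappa}=-\frac1{4\kappa}\begin{pmatrix}4-\tau^2&4\tau\\4\tau&3\tau^2\end{pmatrix}.
$$
Its determinant is $-\tau^2(4+3\tau^2)/(16\kappa^2)\ne0$.

Now take $\alpha=1/2$. There the Christoffel symbols of $g_t$ vanish, and the matrix of $S$ does not depend on $(\mu,\alpha)$. By the Codazzi equation, the off-diagonal block of the curvature operator is zero.

For fixed $t$ and $\tilde\mu=e^{-t}\mu-b\alpha/a$,
$$
g_t=\frac{a\,d\tilde\mu^2+(J/a)\,d\alpha^2}{\alpha(1-\alpha)},
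$$
which has Gaussian curvature $-a/J$ at $\alpha=1/2$. By the Gauss equation, the remaining diagonal entry is
$$
-\frac aJ-\det S=\frac{b^2-4a\kappa}{4\kappa J}.
$$
For the normal, logistic, Student and Laplace densities, $c$ equals $3$, $(\pi^2+12)/9$, $3(\nu+1)/(\nu+3)$ and $2$ respectively. In each case $c\ge4/3$, so $b^2<ac\le4a(c-1)=4a\kappa$, and the entry is nonzero.

Thus $\det\mathsf K\ne0$ at $\alpha=1/2$. Since $\det\mathsf K$ is real analytic on $\mathbb R^2\times(0,1)$, the lemma follows. ∎

For smooth maps, the next lemma is the classical Beez–Killing rigidity theorem. To reach Hölder maps we use the mollification estimate of [24] and a distributional second fundamental form, as in [25].

**Lemma S4.3.** *Let $g$ be a smooth metric on a ball in $\mathbb R^3$, with $\mathsf K$ invertible. Let $\Psi$ be a map into $\mathbb R^4$ of class $C^{1,\eta}$, $2/3<\eta<1$, with $D\Psi^TD\Psi=g$. Then $\Psi$ is smooth, $\det\mathsf K>0$, and the second fundamental form of $\Psi$ is $\pm(\det\mathsf K)^{1/2}\mathsf K^{-1}$.*

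*Proof.* All estimates are on compact subsets. Mollify $\Psi$ with a symmetric kernel at scale $\delta$, which in this proof is a free parameter tending to zero. Let $g^\delta$, $\Gamma^\delta$, $\mathsf K_\delta$, $\mathbf n^\delta$ and $B^\delta$ be the metric, Christoffel symbols, curvature matrix, unit normal and second fundamental form of the mollified map $\Psi^\delta$.

The quadratic estimate of [24] states that $\|g^\delta-g\|_{C^1}=O(\delta^{2\eta-1})$. Together with $D^2\Psi^\delta=O(\delta^{\eta-1})$, it gives
$$
\Gamma^\delta-\Gamma=O(\delta^{2\eta-1}),\qquad B^\delta=O(\delta^{\eta-1}). \tag{S.9}
$$
The product of these two bounds is $O(\delta^{3\eta-2})$, which tends to zero.

Fix $1/2<\eta'<\eta$. Young's inequality [26], applied on lines, gives $|\int F\,\partial_iG|\le C\|F\|_{C^{\eta'}}\|G\|_{C^{\eta'}}$ for $F$ supported in a fixed compact set and $G$ smooth. Both $\mathbf n^\delta$ and $D\Psi^\delta$ converge in $C^{\eta'}$. Hence $B^\delta_{ij}=\mathbf n^\delta\cdot\partial_i\partial_j\Psi^\delta$ converges, in the norm dual to $C^{\eta'}$, to a distribution $B_{ij}$. By (S.9), the Codazzi equations pass to the limit:
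$$
\nabla_pB_{ij}=\nabla_jB_{ip}, \tag{S.10}
$$
where $\nabla$ is the connection of $g$.

The Gauss equation says that $\mathsf K_\delta$ is the cofactor matrix of $B^\delta$. So $B^\delta\mathsf K_\delta$ is a multiple of the identity. We claim that $B^\delta(\mathsf K_\delta-\mathsf K)\to0$ as distributions.

In terms of Christoffel symbols of the first kind, $R_{klpq}$ equals $\partial_p\Gamma_{k,lq}-\partial_q\Gamma_{k,lp}$ plus terms quadratic in $\Gamma$. Therefore
$$
(\mathsf K_\delta-\mathsf K)^{ij}=\epsilon^{jpq}\partial_pA^i_q+O(\delta^{2\eta-1}),\qquad A^i_q=\tfrac12\epsilon^{ikl}(\Gamma^\delta-\Gamma)_{k,lq}=O(\delta^{2\eta-1}).
$$
Multiply by $B^\delta_{ej}$ and by a test function, and integrate the first term by parts. Derivatives of $B^\delta$ appear only in the combination $\epsilon^{jpq}\partial_pB^\delta_{ej}$. By the Codazzi equations for $\Psi^\delta$, this combination is a sum of products $\Gamma^\delta B^\delta$, and so is $O(\delta^{\eta-1})$. The whole integral is $O(\delta^{3\eta-2})$, which proves the claim.

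It follows that $B=\lambda\mathsf K^{-1}$ for a scalar distribution $\lambda$. Insert this in (S.10) and contract with $\mathsf K^{ij}$. The terms containing derivatives of $\lambda$ give $3\partial_p\lambda-\partial_p\lambda$. So $\partial_p\lambda$ equals $\lambda$ times a smooth function, for each $p$. Bootstrapping in local Sobolev spaces shows that $\lambda$, and hence $B$, is smooth.

Finally, pass to the limit in $\partial_i\partial_j\Psi^\delta=(\Gamma^\delta)_{ij}^k\partial_k\Psi^\delta+B^\delta_{ij}\mathbf n^\delta$. This is allowed because $\mathbf n^\delta$ converges in $C^{\eta'}$ and $B^\delta$ converges in the dual norm. We obtain
$$
\partial_i\partial_j\Psi=\Gamma_{ij}^k\partial_k\Psi+B_{ij}\mathbf n.
$$
The right side is a smooth function of the base point and of $D\Psi$, so $\Psi$ is smooth by induction. The classical Gauss equation now gives $\lambda^2=\det\mathsf K$. ∎

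### S4.4. Proof of Theorem 5.2

The bounds $4\le m^*(s)<\infty$ and part (i) follow from Lemmas S4.1 and S4.2 and from Corollary 4.1 with $r=3$.

(iii) By Theorem 4.2(ii), $\Psi$ satisfies (1). Suppose that it is of class $C^{1,\eta}$ on some open set, with $\eta>2/3$. Use the coordinates $(\mu,t,\alpha)$. By Lemmas S4.2 and S4.3, there is a ball on which $\Psi$ is smooth and its second fundamental form is invertible and determined by the metric up to sign. In particular, no open part of the image lies in a hyperplane.

The metric (4) is invariant under the flows of
$$
U=\partial_\mu,\qquad V=\mu\,\partial_\mu+\partial_t,\qquad\text{and}\qquad[U,V]=U.
$$
Composing $\Psi$ with either flow, for small times and on a smaller ball, gives an immersion with the same first fundamental form and, up to sign, the same second one. By the uniqueness theorem for hypersurfaces [23], it differs from $\Psi$ by a rigid motion of $\mathbb R^4$. This motion depends smoothly on time, since it is determined by its action on five affinely independent points of the image.

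Differentiating at time zero gives
$$
U\Psi=A_1\Psi+a_1,\qquad V\Psi=A_2\Psi+a_2,
$$
with constant vectors $a_1,a_2$ and constant antisymmetric matrices $A_1,A_2$. The image spans $\mathbb R^4$ affinely, so $[U,V]=U$ implies
$$
A_2A_1-A_1A_2=A_1,\qquad A_2a_1-A_1a_2=a_1.
$$
The first identity gives $\mathrm{tr}(A_1^2)=0$, so $A_1=0$. The second then gives $|a_1|^2=a_1^TA_2a_1=0$. Thus $\partial_\mu\Psi=0$, which contradicts (1).

(ii) If $s<3d/4$, then $d/(2s)>2/3$. By Theorem 4.2(ii), a representation in $\mathbb R^4$ would be of class $C^{1,\eta}$ for some $\eta>2/3$. Part (iii) excludes this, so $m^*(s)\ge5$. ∎
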